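# Exact worst-case r-order and dimension-free error bounds for adjoint quasi-Newton updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider full-step quasi-Newton iterations for $n$ equations near a root at which the Jacobian is non-singular and Lipschitz continuous. Let $\rho_m$ be the positive root of $\rho^m(\rho-1)=1$. Griewank, Schlenkrich and Walther proved that q-linear convergence and non-linear heredity imply an r-order of at least $\rho_n$, and regarded this order as optimal for their two adjoint rank-one updates. We show that mere convergence can replace q-linear convergence. We then show that every convergent iteration with either adjoint update has r-order at least $\rho_{n-1-d}>\rho_n$, where $d$ counts the singular values of the Jacobian error that do not tend to zero. Quadratic systems attain this order for every $d$. For initial data in a scaled neighbourhood whose size is independent of $n$, we also bound every error by a scalar recursion started from the singular values of the initial Jacobian error. For the residual update the exponents in this bound are the exact worst case whenever the initial error and the nonzero singular values are positive powers of a small parameter. Linear independence of the steps is never assumed.

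**Keywords:** nonlinear equations, r-order, adjoint Broyden update, heredity, singular values, non-asymptotic bounds

## 1 Convergence of adjoint quasi-Newton methods

Throughout, $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, $F(x_*)=0$, the matrix $J=F'(x_*)$ is non-singular, and $\|F'(x)-J\|=O(\|x-x_*\|)$ near $x_*$. Norms are Euclidean or spectral.

**Algorithm 1 (Full-step iteration)** *Given $x_0$ and non-singular matrices $A_i$, put*
$$s_i=-A_i^{-1}F(x_i),\qquad x_{i+1}=x_i+s_i,\qquad i=0,1,2,\dots$$

The iteration stops if $F(x_i)=0$. Asymptotic statements refer to iterations that do not stop. Their r-order is $\liminf_{i}\bigl|\ln\|x_i-x_*\|\bigr|^{1/i}$. The following updates are due to Schlenkrich, Griewank and Walther [SGW10].

**Definition 2 (ATR1 updates)** *Let $P_i$ be the orthogonal projector onto the span of $\sigma_i$, so that $P_i=0$ if $\sigma_i=0$, and put*
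$$A_{i+1}=A_i+P_i\bigl(F'(x_{i+1})-A_i\bigr).\tag{1}$$
*The residual update uses $\sigma_i=F(x_{i+1})$. The tangent update uses $\sigma_i=(F'(x_{i+1})-A_i)s_i$.*

Both updates have the non-linear heredity property: with $\tilde s_j=s_j/\|s_j\|$ and a constant $C>0$,
$$\|(A_i-J)\tilde s_j\|\le C\sum_{k=j}^i\|x_k-x_*\|\qquad(j<i).\tag{2}$$

Griewank, Schlenkrich and Walther [GSW06, Theorem 5] proved that a q-linearly convergent iteration satisfying (2) has r-order at least $\rho_n$. Earlier, Schuller [Sch74] had obtained this order for BFGS with uniformly independent steps, and Gay [Gay79] had obtained $2^{1/(2n)}$ for Broyden's method. In [GSW06] the order $\rho_n$ is called maximal. The journal version [GSW08] allows a fixed shift of the index in the best order to be expected, but proves $\rho_n$, which is still the bound quoted in [KMT26].

The larger number $\rho_{n-1}$ is known in minimization. Ritter [Rit80] reached it with line searches and an assumption on the iterates. Kumada, Marumo and Takeda [KMT26] reach it by computing exact extreme generalized eigenpairs of the Hessian at every step. For equations, Ye, Lin, Chang and Zhang [YLCZ24] use an update of tangent type with greedy or random directions, and show that $n+1$ steps reduce the error more than quadratically.

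An r-order says nothing about the first $n$ steps. For Broyden's method, Lin, Ye and Zhang [LYZ21] give bounds of the form $(c/\sqrt i)^i$ when the initial matrix error is small in the Frobenius norm; see [Gri87] for compact initial errors in Hilbert space. On affine problems the adjoint method is closely related to GMRES [GSW07], whose residuals Moret [Mor97] bounded by products of singular values.

Theorem 6 below removes the q-linear hypothesis from [GSW06] and raises the order for both ATR1 updates. Theorem 8 bounds all iterates, and includes a nonlinear bound of Moret's type. Theorem 9 gives matching examples. We reuse the weighted Gram matrix of [GSW06], but follow all products of leading singular values instead of one determinant.

The substitution $x\mapsto J(x-x_*)$ replaces $A_i$ by $A_iJ^{-1}$ and preserves $\sigma_i$, Algorithm 1 and (1). It changes norms and singular values by bounded factors. We therefore assume from now on that $x_*=0$ and $J=I$, and that for some $L>0$
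$$\|F'(x)-I\|\le L\|x\|\tag{3}$$
in a ball about $0$. We write
$$\varepsilon_i=\|x_i\|,\qquad E_i=A_i-I,\qquad \Delta_i=F'(x_i)-I,\qquad w_i=F(x_i)-x_i .$$
In the original variables, $\varepsilon_i=\|J(x_i-x_*)\|$ and $E_i=A_iJ^{-1}-I$. For $x_i$ in the ball,
$$x_{i+1}=-E_is_i-w_i,\qquad \|w_i\|\le \tfrac12L\varepsilon_i^2,\qquad\|\Delta_i\|\le L\varepsilon_i.\tag{4}$$

**Lemma 3 (cf. [SGW10])** *The ATR1 updates satisfy $E_{i+1}=(I-P_i)E_i+P_i\Delta_{i+1}$ and*
$$\begin{aligned}
\sigma_i+E_is_i&=w_{i+1}-w_i,&\sigma_i-x_{i+1}&=w_{i+1}&&\text{(residual)},\\
\sigma_i+E_is_i&=\Delta_{i+1}s_i,&\sigma_i-x_{i+1}&=\Delta_{i+1}s_i+w_i&&\text{(tangent)}.
\end{aligned}\tag{5}$$
*If the iterates lie in the ball of (3), then (2) holds with $C=2L$.*

**Proof:** The identities follow from (1) and (4). In both cases (3) and (5) give $\|\sigma_j+E_js_j\|\le L(\varepsilon_j+\varepsilon_{j+1})\|s_j\|$. Since $(I-P_j)\sigma_j=0$, we get $\|E_{j+1}\tilde s_j\|\le2L(\varepsilon_j+\varepsilon_{j+1})$. For $k>j$ we have $\|E_{k+1}\tilde s_j\|\le\|E_k\tilde s_j\|+L\varepsilon_{k+1}$. $\square$

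## 2 Main Results

We begin with two auxiliary results. For a matrix $E$, possibly rectangular, let $\pi_k(E)$ be the product of its $k$ largest singular values. We put $\pi_{-1}=0$, $\pi_0=1$, and $\pi_k(E)=0$ for $k>\operatorname{rank}E$.

**Lemma 4**

*(i) If $P$ is the orthogonal projector onto the span of $\sigma$, then for every vector $s$ and every $k\ge0$,*
$$\|\sigma\|\,\pi_k((I-P)E)\le\|s\|\,\pi_{k+1}(E)+\|\sigma+Es\|\,\pi_k(E).$$

*(ii) If $\operatorname{rank}R\le1$, then $\pi_k(B+R)\le\pi_k(B)+\|R\|\,\pi_{k-1}(B)$.*

**Proof:** The number $\pi_k(E)$ is the norm of the $k$-th exterior power of $E$. It is thus the maximum of the volume $\|Ez_1\wedge\dots\wedge Ez_k\|$ over unit vectors $z_j$. If it is positive, it is attained by every orthonormal basis of a suitable subspace.

For (i) we use
$$\|\sigma\|\,\|(I-P)Ez_1\wedge\dots\wedge(I-P)Ez_k\|=\|\sigma\wedge Ez_1\wedge\dots\wedge Ez_k\|$$
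and insert $\sigma=-Es+(\sigma+Es)$ on the right. For (ii) we choose a maximizing orthonormal system for $B+R$ with $z_2,\dots,z_k\in\ker R$, and expand $(Bz_1+Rz_1)\wedge Bz_2\wedge\dots\wedge Bz_k$. $\square$

**Lemma 5** *Let $m\ge0$ and $0\le t_i\to0$. Let $u_k(i)\ge0$, with $u_{-1}=u_{m+1}=0$, satisfy*
$$u_k(i+1)\le C\bigl(u_{k+1}(i)+t_iu_k(i)+t_i^2u_{k-1}(i)\bigr)\qquad(0\le k\le m)$$
*for all large $i$. Then $u_k(i)\to0$ for each $k$. If moreover $t_i=u_0(i)$, then $t_i\le q^{\rho_m^i}$ for some $q\in(0,1)$ and all large $i$.*

**Proof:** We may take $C\ge1$. With $M=3C$ and $U_k=M^{k+1}u_k$,
$$U_k(i+1)\le\max\{U_{k+1}(i),\ Mt_i\,U_k(i),\ (Mt_i)^2U_{k-1}(i)\}.$$
Once $Mt_i\le1/2$, the quantity $\max_k2^kU_k(i)$ is at least halved in each step. This proves the first claim.

For the second we have $Mt_i=U_0(i)$. Put $\rho=\rho_m$ and take a large $i$ at which all $U_k(i)<1$. Choose $q<1$ such that $U_k(i)\le q^{\rho^{i+k}}$ for $0\le k\le m$. These bounds pass from $i$ to $i+1$, because $\rho^k(\rho-1)\le1$ for $k\le m$ gives
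$$\rho^{k+1}\le1+\rho^k\le2+\rho^{k-1}.\qquad\square$$

Our result on the order is the following. Note that $2=\rho_0>\rho_1>\rho_2>\cdots$.

**Theorem 6** *Suppose that the iterates of Algorithm 1 converge to $x_*$.*

*(i) If (2) holds, the convergence is q-superlinear with r-order at least $\rho_n$.*

*(ii) Suppose that either ATR1 update is used, with any $A_0$. Let $d$ be the number of indices $k$ for which the $k$-th singular value of $A_i-J$ does not tend to zero. Then $d\le n-1$, and the convergence is q-superlinear with r-order at least*
$$\rho_{n-1-d}\ \ge\ \rho_{n-1}\ >\ \rho_n .$$

**Proof:** Part 1 converts heredity into a recursion for volumes. Part 2 applies it to the steps that make little progress, and Part 3 to all steps. Part 4 derives a shorter recursion for the ATR1 updates, which Part 5 solves. After dropping finitely many iterates, all of them lie in the ball of (3).

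**Part 1** Let unit vectors $z_i\in\mathbb R^n$, matrices $H_i$ and numbers $\eta_i>0$ satisfy
$$\|H_iz_j\|\le3^{i-j}\eta_j\qquad(j<i).\tag{6}$$
We construct numbers $p_k(i)\ge0$, with $p_0=1$ and $p_{n+1}=0$, such that for large $i$
$$(\|H_iz_i\|+\eta_i)\,p_k(i+1)\le2\cdot6^n\bigl(p_{k+1}(i)+\eta_ip_k(i)\bigr)\qquad(0\le k\le n).\tag{7}$$

We work in the span of all the $z_j$. On this space
$$M_i=\sum_{j<i}36^{j-i}\eta_j^{-2}z_jz_j^T$$
is positive definite for large $i$. Put $G_i=M_i^{-1}$ and $p_k(i)=\pi_k(G_i^{1/2})$. The coefficients $\lambda_j=36^{j-i}\eta_j^{-2}z_j^TG_iz_i$ satisfy
$$\sum_{j<i}\lambda_jz_j=z_i,\qquad\sum_{j<i}36^{i-j}\eta_j^2\lambda_j^2=z_i^TG_iz_i.$$
Since $\sum_{j<i}4^{j-i}<1$, condition (6) and the Cauchy–Schwarz inequality give $\|H_iz_i\|^2\le z_i^TG_iz_i$.

Now apply Lemma 4(i) with
$$E=\begin{bmatrix}G_i^{1/2}\\0\end{bmatrix},\qquad s=z_i,\qquad\sigma=\begin{bmatrix}-G_i^{1/2}z_i\\\eta_i\end{bmatrix}.$$
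Here $\|\sigma+Es\|=\eta_i$ and $2\|\sigma\|\ge\|H_iz_i\|+\eta_i$. The Sherman–Morrison formula yields
$$E^T(I-P)E=G_i-\frac{G_iz_iz_i^TG_i}{\eta_i^2+z_i^TG_iz_i}=\frac{G_{i+1}}{36}.$$
Thus $\pi_k((I-P)E)=6^{-k}p_k(i+1)$, and (7) follows.

**Part 2** Assume (2) and put $\delta_i=\|E_i\tilde s_i\|$. By (4),
$$\varepsilon_{i+1}\le\delta_i(\varepsilon_i+\varepsilon_{i+1})+\tfrac12L\varepsilon_i^2.\tag{8}$$
Fix $\kappa\in(0,1/2]$ and call $i$ *slow* if $\varepsilon_{i+1}>\kappa\varepsilon_i$. For slow $i$, (8) gives $1\le\delta_i(1+1/\kappa)+L\varepsilon_i/(2\kappa)$. Hence there is $c>0$ with $\delta_i\ge c$ for all large slow $i$.

Suppose there are infinitely many slow indices $i_0<i_1<\cdots$, and put $m_j=\sup_{k\ge i_j}\varepsilon_k$. Between slow indices the errors are at least halved, so $\sum_{k=i_l+1}^{i_{l+1}}\varepsilon_k\le2m_l$. Consequently
$$\sum_{k=i_j}^{i_l}\varepsilon_k\le(2(l-j)+1)\,m_j\le3^{l-j}m_j\qquad(j<l).$$
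So (6) holds for $z_l=\tilde s_{i_l}$, $H_l=E_{i_l}$ and $\eta_l=Cm_l\to0$. In (7) the first factor is eventually at least $c$. Lemma 5, with $u_k=p_k$ and $t_l=\eta_l$, then gives $p_0(l)\to0$, although $p_0=1$.

Hence for each $\kappa$ only finitely many indices are slow. This is q-superlinear convergence.

**Part 3** By Part 2, $\sum_{k\ge j}\varepsilon_k=O(\varepsilon_j)$. So (6) holds for $z_i=\tilde s_i$, $H_i=E_i$ and $\eta_i$ a constant multiple of $\varepsilon_i$. Also (8) gives $\varepsilon_{i+1}=O((\delta_i+\eta_i)\varepsilon_i)$. Multiplying (7) by $\varepsilon_i$, we see that $u_k(i)=\varepsilon_ip_k(i)$ satisfies Lemma 5 with $m=n$ and $t_i=\varepsilon_i=u_0(i)$. This proves (i).

**Part 4** Consider an ATR1 step with $\varepsilon_{i+1}\le\varepsilon_i/2$. If $\sigma_i\ne0$, put $B_{i+1}=(I-P_i)E_i$. If $\sigma_i=0$ and the iteration does not stop, the update is the tangent one and $E_is_i=\Delta_{i+1}s_i$. We then put $B_{i+1}=E_i(I-\tilde s_i\tilde s_i^T)$.

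In both cases $B_{i+1}$ is singular, and its singular values do not exceed those of $E_i$. The difference $E_{i+1}-B_{i+1}$ has rank at most one and norm at most $L\varepsilon_{i+1}$. By Lemma 4(ii),
$$\pi_k(E_{i+1})\le\pi_k(B_{i+1})+L\varepsilon_{i+1}\pi_{k-1}(B_{i+1}).\tag{9}$$

We have $\|s_i\|\le\frac32\varepsilon_i$. By (4) and (5), the sum $\|\sigma_i+E_is_i\|+\|\sigma_i-x_{i+1}\|$ is at most $\frac34L\varepsilon_i^2$ for the residual update and at most $2L\varepsilon_i^2$ for the tangent update. We multiply $\varepsilon_{i+1}\le\|\sigma_i\|+\|\sigma_i-x_{i+1}\|$ by $\pi_k(B_{i+1})$ and, if $\sigma_i\ne0$, apply Lemma 4(i) to the first term. This gives
$$\varepsilon_{i+1}\pi_k(B_{i+1})\le2\varepsilon_i\bigl(\pi_{k+1}(E_i)+L\varepsilon_i\pi_k(E_i)\bigr).\tag{10}$$

**Part 5** In case (ii), Lemma 3 and Part 2 give q-superlinear convergence, so Part 4 applies for large $i$. For $u_k(i)=\varepsilon_i\pi_k(B_i)$, (9) and (10) yield
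$$u_k(i+1)\le2\bigl(u_{k+1}(i)+2L\varepsilon_iu_k(i)+L^2\varepsilon_i^2u_{k-1}(i)\bigr),\qquad u_n(i)=0.\tag{11}$$

Each singular value of $E_i$ increases by at most $L\varepsilon_{i+1}$ in step $i$. These increments are summable, so the singular values converge. Those of the singular matrices $B_i$ have the same limits. Hence $d\le n-1$, and $\pi_k(B_i)$ has a finite positive limit for $0\le k\le d$.

In particular $\varepsilon_i$ and $u_d(i)$ are bounded by constant multiples of each other, and $\varepsilon_i^2u_{d-1}(i)=O(u_d(i)^2)$. By (11), Lemma 5 applies to $u_d,\dots,u_{n-1}$, renumbered from zero, with $m=n-1-d$ and $t_i=u_d(i)$. This proves (ii). $\square$

For $n=2$ the guaranteed order rises from about $1.466$ to about $1.618$. For every $n\ge2$ we also obtain an alternative: a convergent ATR1 iteration has $A_i\to F'(x_*)$, or its r-order is at least $\rho_{n-2}$.

The constants in (9) and (10) do not involve $n$. This allows a bound for the whole iteration in terms of the following sequence.

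**Definition 7 (Majorant)** *Start with $\mu_0>0$ and a list of $n$ non-negative numbers. Step $i=0,1,2,\dots$ consists of two operations.*

*(a) If the smallest entry is less than $\mu_i$, discard it and write $\mu_i$ in its place.*

*(b) Select a largest entry $\tau_i$, put $\mu_{i+1}=\tau_i\mu_i$, and write $\mu_{i+1}$ in its place.*

**Theorem 8** *Suppose that (3) holds for $\|x\|\le\varepsilon_0$ and that*
$$\theta=8\max\{\|E_0\|,L\varepsilon_0\}<1.$$
*Then Algorithm 1 with either ATR1 update is well defined, and the following bounds hold for all iterates.*

*(i) Let $\mu_0\ge8L\varepsilon_0$, and let the $k$-th largest initial entry be at least $8$ times the $k$-th singular value of $E_0$ for each $k$. Then $8L\varepsilon_i\le\mu_i$.*

*(ii) If $\operatorname{rank}E_0\le r\le n$, then $8L\varepsilon_i\le\theta^{a_i}\le\theta^{\rho_{n-1}^i}$, where*
$$a_0=1,\qquad a_i=a_{i-1}+a_{\varphi(i)},\qquad\varphi(i)=\max\{0,\ \lfloor(i-r)/2\rfloor,\ i-n\}.$$

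*(iii) Independently of $n$,*
$$\varepsilon_i\le\varepsilon_0\max_{0\le k\le i}\,8^k\pi_k(E_0)\,\theta^{(i-k)^2/4}.$$

**Proof:** Suppose the errors have been at least halved in each step before step $i$. Then $\|E_i\|\le\|E_0\|+\sum_{j=1}^iL\varepsilon_j\le1/4$, so $A_i$ is non-singular. From (4) we get $\varepsilon_{i+1}\le(\varepsilon_i+\varepsilon_{i+1})/4+\varepsilon_i/16$, and hence $\varepsilon_{i+1}\le\varepsilon_i/2$. Thus (9) and (10) hold throughout.

(i) Let $Q_i$ be the list at the start of step $i$. Let $\Pi_k$ denote the product of the $k$ largest entries of a list, with the same conventions as for $\pi_k$. We prove
$$U_k(i):=8^{k+1}L\varepsilon_i\pi_k(E_i)\le\mu_i\Pi_k(Q_i)\qquad(0\le k\le n),$$
which holds for $i=0$ by assumption.

Let $Q'$ be the list after operation (a), and let $Q''$ be $Q'$ without the selected entry. Put $V_k=8^{k+1}L\varepsilon_{i+1}\pi_k(B_{i+1})$. For $0\le k\le n-1$, (10) gives
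$$\begin{aligned}2V_k&\le\max\{U_{k+1}(i),U_0(i)U_k(i)\}\le\mu_i\max\{\Pi_{k+1}(Q_i),\mu_i\Pi_k(Q_i)\}\\&=\mu_i\Pi_{k+1}(Q')=\mu_{i+1}\Pi_k(Q''),\end{aligned}$$
and $V_n=0$. In particular $U_0(i+1)=V_0\le\mu_{i+1}$. Now (9) yields
$$U_k(i+1)\le V_k+\mu_{i+1}V_{k-1}\le\mu_{i+1}\max\{\Pi_k(Q''),\mu_{i+1}\Pi_{k-1}(Q'')\}=\mu_{i+1}\Pi_k(Q_{i+1}).$$
The case $k=0$ is the assertion.

(ii) Take $\mu_0=\theta$ and a list of $r$ entries $\theta$ and $n-r$ zeros. The $\mu_i$ decrease strictly, and operation (a) acts exactly in the first $n-r$ steps. The number of entries $\ge\mu_j$ ever placed in the list is therefore
$$r+j+\min\{j+1,n-r\}=\min\{r+2j+1,\ n+j\}.$$
Entries are selected in non-increasing order, since $\tau_i\ge\mu_i$ and all later entries are smaller. So $\tau_{i-1}=\mu_j$ for the least $j\ge0$ at which this count reaches $i$, namely $j=\varphi(i)$. Hence $\mu_i=\theta^{a_i}$. Finally $a_i\ge\rho_{n-1}^i$ by induction, because $\varphi(i)\ge i-n$ and $\rho_{n-1}^{i-1}+\rho_{n-1}^{i-n}=\rho_{n-1}^i$.

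(iii) Take equality in the assumptions of (i). Then $\mu_j\le\theta^{j+1}$. The product $\mu_i/\mu_0=\tau_0\cdots\tau_{i-1}$ consists of some number $k$ of initial entries and of $i-k$ different terms of the sequence $\mu_0,\mu_1,\mu_1,\mu_2,\mu_2,\dots$ The $l$-th term of this sequence is at most $\theta^{l/2}$. So the two groups contribute at most $8^k\pi_k(E_0)$ and $\theta^{(i-k)^2/4}$. $\square$

Two special cases show what the theorem gives uniformly in $n$.

First, let the $k$-th singular value of $E_0$ be at most $\Gamma k^{-\beta}$, with $\Gamma,\beta>0$. Inserting $1/k!\le i^{\,i-k}/i!$ in (iii) and maximizing over $i-k$ gives
$$\varepsilon_i\le\varepsilon_0\,(8\Gamma)^i\,(i!)^{-\beta}\,e^{O(\ln^2i)}\qquad(i\ge2),$$
where the implied constant depends only on $\Gamma,\beta,\theta$. No decay is required of the singular values of $F'(x)-I$.

Second, let $E_0=0$. Then $a_i$ is at least the solution of $a_i=a_{i-1}+a_{\lfloor i/2\rfloor}$ with $a_0=1$, and equals it for $i\le n$. That solution counts the partitions of $2i$ into powers of two. By Mahler [Mah40] its logarithm is asymptotic to $(\ln i)^2/(2\ln2)$. The number of correct digits thus grows faster than every power of $i$, uniformly in the dimension.

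We turn to optimality. Let $0<t<1$, $0\le r\le n$ and $\beta_1,\dots,\beta_r>0$. Starting Definition 7 with $\mu_0=t$ and the list $t^{\beta_1},\dots,t^{\beta_r},0,\dots,0$ gives $\mu_i=t^{\alpha_i}$, with exponents $\alpha_i$ independent of $t$. Suppose that $L$ is fixed, $\varepsilon_0=t$, and the nonzero singular values of $E_0$ are the $t^{\beta_k}$. Applying Theorem 8(i) with $t$ replaced by $t^\xi$, for every $\xi\in(0,1)$, shows that $\varepsilon_i\le t^{\alpha_i-o(1)}$ as $t\to0$.

**Theorem 9**

*(i) For every $n$ there is a convergent iteration satisfying (2) whose r-order is exactly $\rho_n$.*

*(ii) For $0\le d\le n-1$ there is a quadratic system on which both ATR1 iterations, suitably started, converge with this value of $d$ and with r-order exactly $\rho_{n-1-d}$. For $d=0$ this occurs on a non-empty open set of pairs $(x_0,A_0)$.*

*(iii) Fix $n$, $N$ and $\beta_1,\dots,\beta_r$ as above. For small $t$ there are a smooth $F$ with $F(0)=0$, $F'(0)=I$ and $\|F''\|$ bounded by an absolute constant, a point $x_0$ with $\varepsilon_0=t$, and a matrix $E_0$ with nonzero singular values $t^{\beta_k}$, for which the residual update gives*
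$$\varepsilon_i=t^{\alpha_i+o(1)}\qquad(0\le i\le N,\ t\to0).$$

**Proof:** Part 1 proves (i). Part 2 describes an update in a moving basis, and Part 3 uses this for (ii). Parts 4 and 5 give the combinatorial and analytic halves of (iii). Indices of the unit vectors $e_j$ and of the coordinates $x^{(j)}$ are read modulo $n$.

**Part 1** Let $F(x)=x$ and $x_i=\varepsilon_ie_i$, where $\varepsilon_i=q^{\rho_n^i}$ for $i\in\mathbb Z$ and $q>0$ is small. Then $\varepsilon_{i+1}=\varepsilon_i\varepsilon_{i-n}$. With $s_i=x_{i+1}-x_i$, put
$$\ell_i=\sum_{j=i-n+1}^i\frac{e_j}{\varepsilon_j},\qquad A_i=I-\frac{x_{i+1}\ell_i^T}{\ell_i^Ts_i}\qquad(i\ge0).$$
We have $\ell_i^Ts_i=\varepsilon_{i+1}/\varepsilon_{i+1-n}-1$, and $\ell_i^Ts_j=0$ for $i-n<j<i$. So $A_is_i=-x_i$ and $\|E_i\|\le2\sqrt n\,\varepsilon_{i-n}<1$. Condition (2) holds with $C=2\sqrt n$: its left side vanishes for $j>i-n$, and otherwise its sum contains $\varepsilon_{i-n}$.

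**Part 2** Let $(v_m)$ be an orthonormal basis, and call $b_m=E_i^Tv_m$ the rows of $E_i$. Fix an index $h$ with $v_h^T\sigma_i\ne0$. Write $\pm\sigma_i/\|\sigma_i\|=\sum_mc_mv_m$ with $c_h>0$, and put $\nu^2=\sum_{m\ne h}c_m^2$. The vectors
$$v_h'=\sum_mc_mv_m,\qquad v_m'=v_m-c_m\frac{v_h+v_h'}{1+c_h}\quad(m\ne h)\tag{12}$$
are orthonormal, and $\|v_m'-v_m\|\le\sqrt2\,\nu$ for all $m$. By Lemma 3, the rows of $E_{i+1}$ in the new basis are
$$b_h'=\Delta_{i+1}^Tv_h',\qquad b_m'=b_m-c_m(b_h+y)\quad(m\ne h),\tag{13}$$
where $y=\sum_{m\ne h}c_mb_m/(1+c_h)$ has norm at most $\nu\|E_i\|$.

**Part 3** We first treat $d=0$, using
$$F(x)=x+\sum_{j=1}^nx^{(j)}x^{(j-1)}e_j.$$
For $n=1$ both methods coincide with Newton's method after one step. Then $x_{i+1}=x_i^2/(1+2x_i)$, which has order exactly $2$ whenever $x_1$ is small and nonzero.

Let $n\ge2$. We choose $K$ large, then $\vartheta$ so that $K^n\vartheta$ is small, and then $\eta$ small compared with $\vartheta$. Constants in $O(\cdot)$ depend only on $n$. Put
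$$\varepsilon_j=\eta^{j+n}\quad(1-n\le j\le0),\qquad x_0=\varepsilon_0e_0,\qquad E_0=\sum_{j=1-n}^0\varepsilon_je_je_{j-1}^T.$$
We show by induction on $i$ that
$$\tfrac12\varepsilon_j\varepsilon_{j+1-n}\le\varepsilon_{j+1}\le2\varepsilon_j\varepsilon_{j+1-n}\qquad(0\le j<i),\tag{14}$$
that $x_i/\varepsilon_i$ is within $\vartheta$ of $\pm e_i$, and that there is an orthonormal basis $v_j$, $i-n<j\le i$, with
$$\|v_j-e_j\|\le\vartheta,\qquad E_i^Tv_j=\pm\varepsilon_j(e_{j-1}+y_j),\qquad\|y_j\|\le K^{i-j+1}\vartheta.\tag{15}$$
For $i=0$ this holds with $v_j=e_j$, also after a small perturbation of $(x_0,A_0)$.

By (14), the ratios $\omega_j=\varepsilon_j/\varepsilon_{j-1}$, $2-n\le j\le i$, are at most $2\eta$ and have sum $O(\eta)$. Put $h=i+1-n$. Then $\|E_i\|=O(\varepsilon_h)=O(\eta)$, so $s_i=\pm\varepsilon_i(e_i+O(\vartheta))$. The quadratic part of $F$ vanishes on the coordinate axes, so $w_i=O(\vartheta\varepsilon_i^2)$. Among the vectors $e_{j-1}$ in (15), only $e_{h-1}$ equals $e_i$. Hence (4) gives
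$$\begin{aligned}v_h^Tx_{i+1}&=\pm\varepsilon_i\varepsilon_h\bigl(1+O(K^n\vartheta)\bigr),\\ v_j^Tx_{i+1}&=O(K^{i-j+1}\vartheta\,\varepsilon_i\varepsilon_j)\qquad(h<j\le i).\end{aligned}\tag{16}$$
This proves (14) for $j=i$, and shows that $x_{i+1}/\varepsilon_{i+1}=\pm v_h+O(\eta)$.

By (5), $\sigma_i-x_{i+1}=O(\vartheta\varepsilon_i^2)$ for both updates, so (16) also holds for $\sigma_i$. In Part 2 we therefore have $c_j=O(K^{i-j+1}\vartheta\varepsilon_j/\varepsilon_h)$ for $j>h$, and $\nu=O(\omega_{h+1})$. We rename $v_h'$ as $v_{i+1}$. The total movement of the basis since the start is $O(\sum\omega_j)=O(\eta)$. This gives the required bounds on the new basis and on $x_{i+1}/\varepsilon_{i+1}$.

By (13), row $j>h$ changes by $O(K^{i-j+1}\vartheta\varepsilon_j)$. Since $(F'(e_{i+1})-I)^Te_{i+1}=e_i$, the new row is $\pm\varepsilon_{i+1}(e_i+O(\vartheta))$. For large $K$ this gives (15) at $i+1$.

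Thus $E_i\to0$. By (14), the positive numbers $\zeta_i=-\ln(\varepsilon_i/2)$ satisfy $\zeta_{i+1}\le\zeta_i+\zeta_{i+1-n}$, so $\zeta_i=O(\rho_{n-1}^i)$. Together with Theorem 6 this shows that the r-order is exactly $\rho_{n-1}$.

For $d>0$, use this example in $n-d$ variables and append $d$ equations $x^{(j)}=0$ in $d$ new variables. Start these variables at zero and give $A_0$ the additional diagonal block $2I$. Neither the new variables nor this block ever change.

**Part 4** Run Definition 7 for the data in (iii), breaking ties in operation (b) in favour of an oldest entry. Let $g_{i+1}$ be the position selected in step $i$, and $X_{i+1}$ the entry written there. If operation (a) acts in step $i$, let $f_i$ be its position and $Y_i$ the entry written there. Both $X_i$ and $Y_i$ have value $\mu_i$.

Since $\mu_i$ decreases strictly to zero, only initial entries are discarded, and every entry is eventually selected or discarded. Moreover, if $Y_l$ exists and $l\ge1$, it is selected immediately after $X_l$.

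Let $j_0$ be the first step $\ge1$ that selects a non-initial entry, and define $g_0=g_{j_0}$. We claim the following.

* (T1) If an entry $Z$ is present at the start of step $i$ and is selected in step $j>i$, then $g_j\ne g_i$.
* (T2) If $Y_i$ is selected in step $j>i$, then $g_j=g_i$.

For $i\ge1$, (T2) holds because $X_i$ occupies position $g_i$ and is selected in step $j-1$. For $i=0$ it holds because $Y_0$ is the largest non-initial entry, so that $j=j_0$.

For (T1), first let $i\ge1$ and suppose that $g_j=g_i$. From step $i$ on, this position holds only entries $X_l$ with $l\ge i$, so step $j-1$ selects one of them. The older entry $Z$ is passed over, so its value is less than $\mu_l$. As $Z$ is present in step $l$, the entry $Y_l$ exists and is selected in step $j$. Thus $Z=Y_l$, which is impossible since $Y_l$ was not present at the start of step $i$.

Now let $i=0$. Then $Z$ is initial and $j\ne j_0$. If $j>j_0$, we apply (T1) at $j_0$. If $j<j_0$, we use that $g_1,\dots,g_{j_0}$ are distinct, because steps $1,\dots,j_0-1$ select initial entries.

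**Part 5** Put $\lambda=1/\ln(1/t)$. We assign each entry a *size*: its value if it is initial, $\varepsilon_l$ for $X_l$, and $\lambda\varepsilon_l$ for $Y_l$. Let $\gamma_m$ be the size of the entry in position $m$ at the start of the current step. All estimates refer to $t\to0$, and $O(0)$ and $o(0)$ mean zero.

We choose $w_i$ and $\Delta_i$ successively, compute the iterates from (4) and Lemma 3, and construct $F$ at the end. For $i\le N$ we maintain an orthonormal basis $v_m=e_m+o(1)$ with these properties.

1. $x_i=\pm\varepsilon_i(e_{g_i}+o(1))$, and $\varepsilon_i=(1+o(1))\lambda^{p_i}t^{\alpha_i}$ with an integer $p_i\ge0$.
2. If the entry in position $m$ is selected in step $j\ge i$, then $b_m=\pm\gamma_m(e_{g_j}+o(1))$. If it is discarded after step $i$, then $b_m=O(\gamma_m)$. If it is discarded in step $i$, then $b_m=o(\lambda\varepsilon_i)$.
3. If $f_i$ exists, then $v_{f_i}^Tw_i=(1+o(1))\lambda\varepsilon_i^2$, and $v_m^Tw_i=o(\gamma_m\varepsilon_i)$ for $m\ne f_i$. Otherwise $w_i=0$.

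To start, take $v_m=e_m$, $x_0=te_{g_0}$ and $\Delta_0=0$, with $w_0=\lambda t^2e_{f_0}$ if $f_0$ exists and $w_0=0$ otherwise. An initial entry selected in step $j$ receives the row $\gamma_me_{g_j}$. By (T1) these coordinate vectors are distinct. The discarded entries receive the remaining coordinate vectors, again multiplied by $\gamma_m$. Then $E_0$ has the prescribed singular values, and properties 1–3 hold.

For the induction step, put $h=g_{i+1}$ and let $\gamma$ be the size of the selected entry. Property 1 and the rule for ties show that all current sizes are $O(\gamma)$. If $h=f_i$, which can happen only for $i=0$, then $\gamma=\lambda\varepsilon_i$. Otherwise $\varepsilon_i=O(\gamma)$. An entry discarded in step $l\ge i$ is zero or a power of $t$ with exponent greater than $\alpha_l$, so its size is $o(\gamma)$.

It follows that $\|E_i\|=O(\gamma)=o(1)$ and $s_i=\pm\varepsilon_i(e_{g_i}+o(1))$. By (4) and (T1),
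$$v_m^Tx_{i+1}=\begin{cases}\pm(1+o(1))\gamma\varepsilon_i,&m=h,\\-(1+o(1))\lambda\varepsilon_i^2,&m=f_i\ne h,\\o(\gamma_m\varepsilon_i),&\text{other entries selected later},\\O(\gamma_m\varepsilon_i),&\text{entries discarded later}.\end{cases}$$
The first component dominates, which gives property 1 at $i+1$.

Put $\Delta_{i+1}=\varepsilon_{i+1}e_he_{g_j}^T$, where $j$ is the step that selects $X_{i+1}$. If $f'=f_{i+1}$ exists, put $w_{i+1}=\lambda\varepsilon_{i+1}^2v_{f'}$; otherwise put $w_{i+1}=0$. Position $f'$ holds an initial entry, so it differs from $h$ and $f_i$.

We apply Part 2 to $\sigma_i=x_{i+1}+w_{i+1}$. Here $\nu=o(1)$, and (13) gives the following.

* For $m=h$ we get $b_h'=\varepsilon_{i+1}(e_{g_j}+o(1))$.
* For $m=f_i\ne h$ we have $c_m=\pm(1+o(1))\lambda\varepsilon_i/\gamma$. So $b_m'=\pm\lambda\varepsilon_i(e_{g_i}+o(1))$, which has the required direction by (T2).
* For $m=f'$ we have $c_m=O(\gamma_m/\gamma+\lambda\varepsilon_{i+1})$. So $b_m'=O(\gamma_m+\lambda\varepsilon_{i+1}\gamma)=o(\lambda\varepsilon_{i+1})$.
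* For the other entries selected later, $c_m=o(\gamma_m/\gamma)$ and $b_m'=b_m+o(\gamma_m)$.
* For the other entries discarded later, $c_m=O(\gamma_m/\gamma)$ and $b_m'=O(\gamma_m)$.

This is property 2 at $i+1$.

For property 3, suppose that $f'$ exists and let $\gamma_m'$ denote the new sizes. If $m\notin\{h,f'\}$, then (12) gives $v_{f'}^Tv_m'=O(c_m)=O(\gamma_m'/\gamma)$. Hence $w_{i+1}^Tv_m'=O(\lambda\varepsilon_i\gamma_m'\varepsilon_{i+1})=o(\gamma_m'\varepsilon_{i+1})$. For $m=h$ we use $\|w_{i+1}\|=o(\varepsilon_{i+1}^2)$, and for $m=f'$ we use $v_{f'}'=v_{f'}+o(1)$. This completes the induction.

Finally, let $\chi$ be a smooth radial cutoff with a fixed profile, equal to $1$ near $0$ and supported in the ball of radius $1/2$. Put
$$F(x)=x+\sum_{j=0}^N\chi\Bigl(\frac{x-x_j}{\varepsilon_j}\Bigr)\bigl(w_j+\Delta_j(x-x_j)\bigr).$$
For small $t$ we have $\varepsilon_{j+1}\le\varepsilon_j/4$, so the supports are disjoint and avoid $0$. Since $\|w_j\|\le\varepsilon_j^2$ and $\|\Delta_j\|\le\varepsilon_j$, the second derivative is bounded by an absolute constant. Moreover $F(x_j)=x_j+w_j$ and $F'(x_j)=I+\Delta_j$. The residual iteration for $F$ thus produces the constructed points, and property 1 proves (iii). $\square$

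## 3 Conclusions

At a non-singular root with Lipschitz Jacobian, convergence and heredity alone give q-superlinear convergence with r-order at least $\rho_n$, and heredity alone gives no more. For the residual and tangent ATR1 updates, the exact worst-case order of convergent iterations is $\rho_{n-1}$. Each singular value of the Jacobian error that fails to vanish lowers the index by one more.

For large $n$ the step from $\rho_n$ to $\rho_{n-1}$ is small, since both are $1+(1+o(1))\ln n/n$ [GSW06, Lemma 4]. In that regime the local bounds of Theorem 8 are more informative. They hold from the first step, and they are superlinear uniformly in $n$ if the initial Jacobian error has bounded rank or polynomially decaying singular values. We have shown their exponents to be exact for the residual update. We do not claim this for the tangent update, nor that the constant $8$ is best possible.
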